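\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ar}{\mathrm{ar}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}
\newdefinition{remark}{Remark}
\newdefinition{hypothesis}{Hypothesis}

\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{Optimal Probabilistic Learning on Manifolds by Hamiltonian Refocusing}
\author{Claude}
\date{Autonomous unpublished manuscript}

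\begin{abstract}
The probabilistic learning on manifolds (PLoM) of Soize and Ghanem enlarges a dataset by simulating a Hamiltonian It\^o equation whose potential comes from a Gaussian kernel-density estimate. The new points are meant to follow the unknown probability measure and to be as concentrated as it is. This paper shows how the equation can achieve both aims. The data are $N$ points in a thin layer around an unknown manifold of dimension $d\geq3$, which carries a density of smoothness $\beta\geq2$. It is first proven that, for a nonconstant density, the invariant measure of the PLoM never improves on the Wasserstein rate $N^{-1/d}$ of the raw data by more than a logarithm, whatever the basis, its order, and the bandwidth. The unprojected equation is then analyzed in its transient regime. All its oscillations across the manifold have the same period, so a trajectory started at a data point refocuses after one period: it has moved along the manifold and recovered its initial offset. With weak dissipation, and with an extrapolation when $\beta>2$, this yields the minimax rate $N^{-(\beta+1)/(2\beta+d)}$, with no logarithmic factor and no dependence on the ambient dimension. Within an explicit range of thicknesses, the layer itself is learned with an error much smaller than its thickness, although its transverse profile is arbitrary. For $\beta=2$, three St\"ormer--Verlet steps per realization suffice.
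\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:1}

This paper gives a statistical theory for the generator of the \textit{probabilistic learning on manifolds} (PLoM). The method was introduced by Soize and Ghanem in \cite{SG16} and analyzed by them in \cite{SG20}. It has since been extended to partitions into independent groups \cite{SG22}, to anisotropic kernels \cite{SG24}, and to double diffusion maps \cite{GEKG}.

The PLoM starts from $N$ realizations of a random vector $H$ whose probability measure $P_H$ is unknown and is concentrated near an unknown subset of $\RR^\nu$. A Gaussian kernel-density estimate of bandwidth $h$ defines the potential of a dissipative Hamiltonian It\^o stochastic differential equation (ISDE), which is started at the data. The stationary solution of this ISDE is scattered around the subset. For this reason the ISDE is projected on $m<N$ diffusion-maps vectors, and the learned dataset is drawn from the invariant measure of the projected equation.

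The analysis in \cite{SG20} bounds, under a hypothesis, the distance between the learned dataset and the initial one. A generator that copies the data makes this distance zero, so it cannot tell whether anything has been learned. The underlying question, which \cite{SG20} sets aside, concerns the distance to $P_H$. Can this Hamiltonian generator produce points that represent $P_H$ better than the initial dataset does, while keeping the concentration of $P_H$?

We prove that the invariant measure essentially cannot, and that the transient solution can, at the optimal rate. The reason is a property of the Gaussian kernel. Near a manifold, the potential is the squared distance to the manifold divided by $2h^2$, plus a term that varies slowly. Every normal direction therefore oscillates with the same period $2\pi h$, which is known even though the manifold is not. After one period the normal scattering has cancelled, while the tangential motion has performed one step of Hamiltonian Monte Carlo on the unknown manifold.

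\subsection{Framework and earlier work}
\label{sec:1.1}

Errors are measured with the Wasserstein distance $W_2$. On a manifold of dimension $d\geq3$, a measure carried by $N$ points has an error at least of order $N^{-1/d}$. For a density of smoothness $\beta$, the minimax rate is the smaller quantity
\[
 r_N=N^{-(\beta+1)/(2\beta+d)} .
\]
This was shown by Niles-Weed and Berthet \cite{NWB} on the cube and by Divol \cite{Divol} on unknown manifolds. Divol's estimator first reconstructs the manifold with local polynomials. When the data lie in a layer, his bound contains a term of the order of the thickness. Densities that are also smooth across the layer have been treated by Bayesian mixtures in \cite{BRR}.

Diffusion models with trained neural networks approach $r_N$ up to logarithmic or arbitrarily small polynomial factors \cite{TY,ADR,FSLN}. The sampler of \cite{ADR} removes the polynomial dependence on the ambient dimension and uses a number of steps polynomial in $N$. Samplers that smooth the empirical score and need no training are proposed in \cite{SSS,YP}, and a learned projection on the support is studied in \cite{CS}. To our knowledge, no rate of convergence to $P_H$ was known for the PLoM. The generator studied below reaches $r_N$ with a bounded number of evaluations of the kernel force. It estimates no chart and no tangent space, and it keeps this rate for layers whose thickness exceeds $r_N$ by a power of $N$.

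Several ingredients are classical. Motion under a strong constraining force goes back to Rubin and Ungar \cite{RU}; see also \cite{HLW,LW}. Treating the period map of an oscillatory system as a near-identity map is the principle of stroboscopic averaging and multi-revolution methods \cite{CMMV}. Extrapolation of symmetric schemes in even powers of the step is due to Gragg \cite{Gragg}. The periodicity of Hamiltonian Monte Carlo in Gaussian directions is well known, usually as a defect to be avoided \cite{Neal}. From \cite{ADR} we take the ideas that a polynomial patch spans a subspace of small dimension and that Gaussian noise acts only through its inner products with the data. The use of a negative Sobolev norm in Section~\ref{sec:7} follows \cite{Peyre,Divol}.

\subsection{Organization of the paper and main results}
\label{sec:1.2}

Section~\ref{sec:2} gives the model for the initial dataset. In Section~\ref{sec:3}, Theorem~\ref{th:1} shows that the invariant measure has an error at least of order $N^{-1/d}/\log N$, for every basis containing the constant vector and every bandwidth. Section~\ref{sec:4} defines the refocused generator, in continuous and in discrete time. Section~\ref{sec:5} analyzes a deterministic local model, whose period map turns out to be a symmetric integrator of the Hamiltonian motion on the manifold. In Section~\ref{sec:6}, the first main result, Theorem~\ref{th:2}, shows that a learned realization is close to the endpoint of this motion plus the offset of the starting point. In Section~\ref{sec:7}, the second main result, Theorem~\ref{th:3}, bounds the distance to $P_H$, and Corollary~\ref{cor:1} deduces minimax optimality. Section~\ref{sec:8} illustrates the three-step generator, and Section~\ref{sec:9} concludes.

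\section*{Notations}
\noindent
$|x|$, $\langle x,y\rangle$: Euclidean norm and inner product.\\
$[x]$, $\|[x]\|$: a matrix and its Frobenius norm.\\
$E$: mathematical expectation, and $\|Z\|_2=(E|Z|^2)^{1/2}$.\\
$W_2$: quadratic Wasserstein distance for the Euclidean metric.\\
$T_xM$, $\vol$, $\nabla_M$: tangent space, volume measure, and gradient on $M$.\\
$C^\beta$: functions with bounded derivatives up to order $\lceil\beta\rceil-1$, the last ones being H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$.\\
$\Lambda=\log N$.\\
Derivatives are measured in operator norm. A quantity is \textit{negligible} if it is $O(N^{-i})$ for every $i$.

\section{Initial dataset, kernel-density estimate, and ISDE}
\label{sec:2}

\begin{hypothesis}[\textbf{Manifold and density}]\label{hyp:1}
Let $1\leq d<\nu$, $\beta\geq2$, $L\geq1$, and $K=\lceil\beta\rceil+1$. The set $M$ is a compact connected smooth submanifold of $\RR^\nu$ of dimension $d$, without boundary, contained in $\{|x|\leq L\}$. For each $x\in M$ there is a map $\varphi$ from $\{u\in T_xM:|u|<1/L\}$ into $(T_xM)^\perp$, with $\varphi(0)=0$ and $D\varphi(0)=0$, whose derivatives up to order $K+1$ are bounded by $L$. The points $x+u+\varphi(u)$ belong to $M$ and include all points of $M$ at distance less than $1/L$ from $x$. The probability measure $\mu=f\,\vol$ satisfies $f\geq1/L$, and $u\mapsto f(x+u+\varphi(u))$ has $C^\beta$ norm at most $L$.
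\end{hypothesis}

\begin{hypothesis}[\textbf{Layer and initial dataset}]\label{hyp:2}
We have $H=\xi+\zeta$, where $\xi$ has law $\mu$, $|\zeta|\leq\sigma$, and $E\{\zeta\,|\,\xi\}=0$. The conditional law $\omega_x$ of $\zeta$ given $\xi=x$ satisfies $W_2(\omega_x,\omega_{x'})\leq L\sigma|x-x'|$. Let $(\xi^j,\zeta^j)$, $j\geq1$, be independent copies of $(\xi,\zeta)$. The initial dataset consists of random points $\eta_d^1,\ldots,\eta_d^N$, and for a given $\delta\geq0$ we work on the event
\[
 \Omega=\{\max_{j\leq N}|\eta_d^j-\xi^j-\zeta^j|\leq\delta\}.
\]
\end{hypothesis}

The profile $\omega_x$ may be non-Gaussian, anisotropic, or singular. The case $\sigma=0$ is that of data on $M$. The basic case is $\delta=0$, with $\Omega$ certain. The parameter $\delta$ allows for any data-dependent perturbation, such as the normalization by principal component analysis (PCA); see Remark~\ref{rem:pca}.

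Let $h\in(0,1)$ denote the bandwidth called $\widehat s$ in \cite{SG20}, now regarded as a free parameter. The factor $\widehat s/s$ by which that paper contracts the data equals $c_{N,h}=c_h\sqrt{N/(N-1)}$, where $c_h=\sqrt{1-h^2}$. The kernel-density estimate $p_h^{(N)}$ is proportional to
\begin{equation}\label{eq:psi}
 \psi(x)=\sum_{j=1}^N\exp\Big\{-\frac{|x-\eta_c^j|^2}{2h^2}\Big\},\qquad \eta_c^j=c_{N,h}\,\eta_d^j .
\end{equation}
Column $\ell$ of the unprojected ISDE \cite[Section 6.1]{SG20} is
\begin{equation}\label{eq:isde}
 dU=V\,dr,\qquad dV=\nabla\log p_h^{(N)}(U)\,dr-\tfrac12f_0V\,dr+\sqrt{f_0}\,dW,
\end{equation}
with $U(0)=\eta_d^\ell$ and $V(0)=V_0$. The standard Gaussian vector $V_0$, the Wiener process $W$, and the data are independent. We allow any $f_0\geq0$.

\section{Lower bound for the invariant measure of the reduced-order ISDE}
\label{sec:3}

\begin{definition}[\textbf{Stationary learned measure} $P^{\st}$]\label{def:1}
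Let $[G]$ be the orthogonal projector on a subspace of $\RR^N$ of dimension $m$ that contains the constant vectors. Let $\cE$ be the space of $\nu\times N$ matrices $[x]=[x^1\ldots x^N]$ such that $[x][G]=[x]$. Let $[H_m^N]$ have a density on $\cE$ proportional to $\prod_\ell\psi(x^\ell)$. Then $P^{\st}$ is the law of a uniformly chosen column of $[H_m^N]$.
\end{definition}

When the subspace is spanned by the first $m$ diffusion-maps vectors, $[H^N_m]$ is the random matrix learned by the PLoM \cite[Section 6.3]{SG20}. For $m=N$, $P^{\st}$ is the kernel-density estimate.

\begin{theorem}[\textbf{Error of the invariant measure}]\label{th:1}
Fix $\nu$ and $\mu$ satisfying Hypothesis~\ref{hyp:1}, with $f$ nonconstant. Assume that $\max_j|\eta_d^j-\xi^j|\leq N^{-1/d}/\log N$ for all large $N$. There is $c_0>0$ such that, almost surely for all large $N$,
\[
 W_2(P^{\st},\mu)\geq c_0\,\frac{N^{-1/d}}{\log N}
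\]
simultaneously for all $h\in(0,1)$, all $m\leq N$, and all $[G]$.
\end{theorem}

\begin{proof}
In this proof, constants depend on $\mu$ and $\nu$ but not on $c_0$. Suppose that $w=W_2(P^{\st},\mu)<c_0N^{-1/d}/\Lambda$. For $\mathbf j\in\{1,\ldots,N\}^N$, let $[\eta_c(\mathbf j)]$ have columns $\eta_c^{j_\ell}$. Expanding the product, as in \cite[Section 6.3]{SG20}, gives the representation
\[
 [H_m^N]=[\eta_c(\mathbf J)][G]+h[Z][G].
\]
Here $[Z]$ is standard Gaussian, and $\mathbf J$ is independent of $[Z]$, with probabilities proportional to $\gamma_{\mathbf j}=\exp\{-\|[\eta_c(\mathbf j)]([I]-[G])\|^2/2h^2\}$.

(i) \textit{The bandwidth is not small.} The entropy of $\mathbf J$ equals $-E\log\gamma_{\mathbf J}+\log\sum_{\mathbf j}\gamma_{\mathbf j}$ and is at most $N\Lambda$. A constant multi-index has $\gamma_{\mathbf j}=1$, so the sum is at least $1$. Hence
\[
 E\|[H_m^N]-[\eta_c(\mathbf J)]\|^2\leq h^2N(2\Lambda+\nu).
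\]
Thus $P^{\st}$ is within $h(2\Lambda+\nu)^{1/2}$ of a measure carried by $N$ points. Such a measure is at distance at least $c_1N^{-1/d}$ from $\mu$, because a ball of radius $\rho$ has $\mu$-measure at most $C\rho^d$. Therefore $h\geq c_2N^{-1/d}\Lambda^{-1/2}$. In particular $w/h\to0$.

(ii) \textit{The order is small.} For $\rho,\epsilon\in(0,1]$, the set $\{\dist(\cdot,M)\leq\epsilon\rho\}$ meets any cube of side $\rho$ in a volume at most $C\epsilon^{\nu-d}\rho^\nu$. Summing over a lattice, a Gaussian vector with covariance $\rho^2[I]$ and any mean falls in this set with probability at most $C\epsilon$. Its mean-square distance to $M$ is thus at least $c_3\rho^2$. Given $\mathbf J$, column $\ell$ is such a vector with $\rho^2=h^2[G]_{\ell\ell}$. Hence $w^2\geq c_3h^2m/N$, and (i) gives $m/N\leq Cc_0^2/\Lambda$.

(iii) \textit{A small order forces $\psi$ to be almost maximal.} Let $\psi_*=\psi(x_*)$ be the maximum of $\psi$, and set $\Psi([x])=\sum_\ell\log(\psi_*/\psi(x^\ell))$. We have $\nabla^2\log\psi\geq-h^{-2}[I]$, and $[x_*\ldots x_*]\in\cE$. Hence $\int_\cE e^{-\Psi}\geq(2\pi h^2)^{\nu m/2}$. Let $\rho_*=\max_j|\eta_c^j|\leq2L$. Projecting $x$ on the ball of radius $\rho_*$ shows that
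\begin{equation}\label{eq:tail}
 \psi(x)\leq\psi_*\exp\{-(|x|-\rho_*)_+^2/2h^2\}.
\end{equation}
Consequently
\[
 2\Psi([x])\geq(\|[x]\|-2L\sqrt N)_+^2\geq\frac{\|[x]\|^2}{8L^2N}-1,
\]
and $\int_\cE e^{-\Psi/2}\leq(C\sqrt N)^{\nu m}$. By Jensen's inequality and (i),
\[
 E\Psi([H_m^N])\leq2\log Ee^{\Psi([H_m^N])/2}\leq2\nu m\log(C\sqrt N/h)\leq Cm\Lambda .
\]
With (ii), this gives $\int(1-\psi/\psi_*)\,dP^{\st}\leq Cc_0^2$. The Hessian bound also implies $h^2|\nabla\log\psi|^2\leq2\log(\psi_*/\psi)$, so $\psi/\psi_*$ is $1/h$-Lipschitz. Therefore
\begin{equation}\label{eq:flat}
 \int\psi\,d\mu\geq(1-Cc_0^2-o(1))\,\psi_* .
\end{equation}

(iv) \textit{Contradiction.} Since $f$ is positive and nonconstant, $\int f^2d\vol<\max f$. Choose a continuous probability density $f_1$ with $\int ff_1\,d\vol>\int f^2d\vol$. For continuous $\phi$ and $\xi\in M$,
\[
 (2\pi h^2)^{-d/2}\int_Me^{-|x-y|^2/2h^2}\phi(x)\,d\vol(x)\longrightarrow\phi(\xi)
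\]
uniformly as $h\to0$ and $|y-\xi|/h\to0$. By (i), $|\eta_c^j-\xi^j|/h\leq Ch+o(1)$. Apply the law of large numbers to $f(\xi^j)$ and $f_1(\xi^j)$. We obtain $h_0,c_4>0$ such that, for $h\leq h_0$ and $N$ large,
\[
 \int\psi\,d\mu\leq(1-c_4)\int\psi f_1\,d\vol\leq(1-c_4)\psi_* .
\]
For $h\geq h_0$ and $N$ large, $\rho_*\leq(1-h_0^2/3)\max_M|x|$. Applying \eqref{eq:tail} near a point of $M$ of largest norm gives again $\int\psi\,d\mu\leq(1-c_4)\psi_*$, after decreasing $c_4$. This contradicts \eqref{eq:flat} when $c_0$ is small.
\end{proof}

Since $W_2(P_H,\mu)\leq\sigma$, the same bound holds for $W_2(P^{\st},P_H)$, with $c_0/2$, whenever $\sigma=o(N^{-1/d}/\log N)$.

\section{Construction of the refocused generator}
\label{sec:4}

We use the time $t=r/h$. The next definition allows the exact equation and its discretization to be treated together.

\begin{definition}[\textbf{Refocusing schedule}]\label{def:2}
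A refocusing schedule is a pair $(a,b)$ of nonnegative, piecewise constant, even functions of period $t_*$, such that $\int_0^{t_*}a=\int_0^{t_*}b=\vartheta>0$ and every solution of $w'=a\varpi$, $\varpi'=-bw$ has period $t_*$.
\end{definition}

There are two basic examples.

(E1) \textit{Continuous time.} Take $a=b=1$ and $t_*=\vartheta=2\pi$.

(E2) \textit{St\"ormer--Verlet scheme with $J\geq3$ steps.} Let $\Delta=2\sin(\pi/J)$. One step consists of $(a,b)=(0,1)$ for a time $\Delta/2$, then $(1,0)$ for a time $\Delta$, then $(0,1)$ for a time $\Delta/2$. Its matrix has determinant $1$ and trace $2-\Delta^2=2\cos(2\pi/J)$, so its $J$-th power is the identity. Here $t_*=2J\Delta$ and $\vartheta=J\Delta$.

For a schedule and a bandwidth $h$, set $\gamma=f_0h/2$ and consider
\begin{equation}\label{eq:gen}
 dU=h\,aV\,dt,\qquad dV=h\,b\,\nabla\log p_h^{(N)}(U)\,dt-\gamma V\,dt+\sqrt{2\gamma}\,dW,
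\end{equation}
with $U(0)=\eta_d^\ell$ and $V(0)=V_0$. For (E1) this is exactly equation \eqref{eq:isde}. For (E2) and $f_0=0$, it is the St\"ormer--Verlet scheme for \eqref{eq:isde} with step $h\Delta$.

\begin{definition}[\textbf{Refocused generator and learned measure} $P^{\ar}$]\label{def:3}
Let $k=\lceil\beta/2\rceil$. For $n=1,\ldots,k$, let $U^{[n]}$ be the position at time $nt_*$ of the solution of \eqref{eq:gen} with bandwidth $h/n$. The $k$ runs share the same $\ell$ and the same $V_0$. The additional realization is
\[
 H_{\ar}^\ell=\sum_{n=1}^k\lambda_nU^{[n]},\qquad\lambda_n=\prod_{n'\leq k,\ n'\neq n}\frac{n^2}{n^2-n'^2}.
\]
The learned measure $P^{\ar}$ is the law of $H^\ell_{\ar}$ given the data, with $\ell$ uniform in $\{1,\ldots,N\}$.
\end{definition}

For $\beta=2$ and (E1), $H_{\ar}^\ell$ is simply the solution of \eqref{eq:isde} at $r=2\pi h$. In general, all runs have the same physical duration $\tau=\vartheta h$, and Lagrange interpolation at the nodes $n^{-2}$ gives
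\begin{equation}\label{eq:lagr}
 \sum_n\lambda_n=1,\qquad\sum_n\lambda_nn^{-2i}=0\quad(1\leq i\leq k-1).
\end{equation}
With (E2), one realization costs $Jk(k+1)/2$ evaluations of the force, that is, $O(N\nu)$ operations.

\begin{definition}[\textbf{Hamiltonian motion on} $M$]\label{def:4}
For $x\in M$ and $v\in\RR^\nu$, $\Gamma_r(x,v)$ is the position at time $r$ of a unit mass constrained to $M$, in the potential $-\log f$. It starts at $x$ with velocity equal to the projection of $v$ on $T_xM$.
\end{definition}

In a chart of Hypothesis~\ref{hyp:1}, let $g$ be the metric and let $\rho=f\sqrt{\det g}$ be the density of $\mu$. The motion obeys
\begin{equation}\label{eq:chart}
 \ddot u=-\mathrm{Chr}_g(u)[\dot u,\dot u]+g^{-1}\nabla\log(\rho/\sqrt{\det g}),
\end{equation}
where $\mathrm{Chr}_g$ denotes the Christoffel symbols. The force is Lipschitz since $\beta\geq2$. If $\xi$ has law $\mu$ and is independent of $V_0$, then $\Gamma_r(\xi,V_0)$ has law $\mu$. For smooth $f$ this follows from Liouville's theorem and conservation of energy, and the general case follows by approximation.

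\begin{hypothesis}[\textbf{Range of the parameters}]\label{hyp:3}
For a fixed $\alpha>0$,
\[
 N^{-1/d+\alpha}\leq h\leq N^{-\alpha},\qquad\sigma+\delta\leq hN^{-\alpha},\qquad f_0h\leq N^{-\alpha}.
\]
\end{hypothesis}

From now on, Hypotheses~\ref{hyp:1} to \ref{hyp:3} hold and $N\geq N_0$. The integer $N_0$, the constants $C$, and the constants in $O(\cdot)$ depend only on $d,\beta,L,\alpha$, and the schedule. \textit{They do not depend on $\nu$.}

\section{Local model and its period map}
\label{sec:5}

Fix $x_0\in M$ and a vector $\zeta_0$ with $|\zeta_0|\leq\sigma$. Let $\cT=T_{x_0}M$, and let $z_\cT$ denote the projection of $z$ on $\cT$. Let $\bar\varphi$ be the Taylor polynomial of degree $K$ of $\varphi$ at $0$. The map $X(u)=x_0+u+\bar\varphi(u)$ parameterizes a polynomial patch $\bar M$. Let $\cS$ be the linear span of $\cT$, $x_0$, $\zeta_0$, and the coefficients of $\bar\varphi$. Then $\dim\cS\leq C$, and this whole section takes place in $\cS$.

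Let $\chi$ be a smooth cutoff equal to $1$ near $0$, supported in a ball of sufficiently small fixed radius. With $\rho$ as in \eqref{eq:chart}, define
\[
 \bar p_h(x)=\int\exp\Big\{-\frac{|x-c_hX(u)|^2}{2h^2}\Big\}\chi(u)\rho(u)\,du .
\]
Let $\bar g=DX^TDX$ and $\bar f(X(u))=\rho(u)/\sqrt{\det\bar g(u)}$. Let $\Pi$ be the nearest-point projection on $\bar M$.

\subsection{Structure of the force}

\begin{lemma}[\textbf{Harmonic part and slow part}]\label{lem:1}
For $x\in\cS$ and $|x-x_0|+|h|\leq1/C$,
\[
 \nabla\log\bar p_h(x)=-\frac{x-\Pi(x)}{h^2}+F(x,h)\qquad(h\neq0).
\]
The function $F$ extends to $h=0$, is even in $h$, and has $C^{\beta-1}$ norm at most $C$ in $(x,h)$. For $x\in\bar M$, the tangential component of $F(x,0)$ is $\nabla_{\bar M}\log\bar f(x)$.
\end{lemma}

\begin{proof}
Since $1-c_h=h^2/(1+c_h)$,
\begin{equation}\label{eq:shrink}
 \frac{|x-c_hy|^2}{2h^2}=\frac{|x-y|^2}{2h^2}+\frac{\langle x-y,y\rangle}{1+c_h}+\frac{h^2|y|^2}{2(1+c_h)^2}.
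\end{equation}
The last two terms are smooth and even in $h$. They vanish when $x=y$ and $h=0$.

Write $\Pi(x)=X(u_x)$. Taylor's formula gives
\[
 |x-X(u)|^2=|x-\Pi(x)|^2+\langle[\Sigma(x,u)](u-u_x),u-u_x\rangle,
\]
where $[\Sigma]$ is smooth and symmetric, and $[\Sigma(x_0,0)]=[I]$. Thus $v=[\Sigma]^{1/2}(u-u_x)$ is a smooth change of variables on a neighborhood of the support of $\chi$. Its derivatives are uniformly bounded, because $X$ is a polynomial with bounded coefficients. After rescaling $v$ by $h$,
\[
 \bar p_h(x)=|h|^de^{-|x-\Pi(x)|^2/2h^2}A(x,h),\qquad A(x,h)=\int e^{-|v|^2/2}A_1(x,hv,h)\,dv .
\]
Here $A_1$ is the product of $\chi\rho$, the Jacobian, and the exponential of minus the last two terms of \eqref{eq:shrink}. It is bounded in $C^\beta$ and even in its last argument. Hence $A$ is bounded in $C^\beta$, and the substitution $v\to-v$ shows that $A$ is even in $h$. For $x\in\bar M$ we have $[\Sigma(x,u_x)]=\bar g(u_x)$, so $A(x,0)=(2\pi)^{d/2}\bar f(x)$. In particular $A\geq1/C$ near $(x_0,0)$. Take $F=\nabla_x\log A$.
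\end{proof}

\subsection{The period map as a symmetric integrator}

The local model of \eqref{eq:gen} is
\begin{equation}\label{eq:model}
 x'=h\,av,\qquad v'=h\,b\,\nabla\log\bar p_h(x),\qquad x(0)=x_0+\zeta_0,\quad v(0)=v_0\in\cS .
\end{equation}
Let $\bar x^{[n]}$ be its position at time $nt_*$ for the bandwidth $h/n$.

\begin{proposition}[\textbf{Refocusing in the local model}]\label{prop:1}
Let $|v_0|\leq\Lambda$ and $B=1+|v_0|$. For each bandwidth $h/n$, $n\leq k$, the solution satisfies $|x(t)-x_0|\leq ChB$ on $[0,kt_*]$. Moreover,
\[
 \Big|\sum_{n=1}^k\lambda_n\bar x^{[n]}-\Gamma_\tau(x_0,v_0)-\zeta_0\Big|\leq CB^C(h^{\beta+1}+\sigma h).
\]
\end{proposition}

\begin{proof}
We use repeatedly that $hB^i\to0$ for every fixed $i$.

(i) \textit{Transport of the offset.} Put $z=(x-x_0)/h$. By Lemma~\ref{lem:1}, equation \eqref{eq:model} becomes
\begin{equation}\label{eq:modelz}
 z'=av,\qquad v'=b\,(\bar\cA(z)-z),
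\end{equation}
where $\bar\cA(z)=h^{-1}(\Pi(x_0+hz)-x_0)+hF(x_0+hz,h)$. The map $z\mapsto\bar\cA(z)-z_\cT$ is $O(h)$ at $0$ and has Lipschitz constant $O(hB)$ on $\{|z|\leq CB\}$. Gronwall's lemma gives $|z|+|v|\leq CB$.

Compare the solutions started at $z=\zeta_0/h$ and at $z=0$. Their difference is $O(\sigma/h)$. It solves the linear system $z'=av$, $v'=-b(z-z_\cT)$ with a forcing of size $O(\sigma B)$. At time $nt_*$, this linear system maps $(z,0)$ to $(z,0)$: the tangential part is at rest and the normal part is periodic. The two values of $x(nt_*)$ therefore differ by $\zeta_0+O(\sigma hB)$. Since $\sum\lambda_n=1$, we may assume that $\zeta_0=0$.

(ii) \textit{Reduction to a smooth force.} Replace $F$ by its Taylor polynomial of degree $\lceil\beta\rceil-2$ at $(x_0,0)$, which is still even in $h$. This changes $\bar\cA$ by $O(h(hB)^{\beta-1})$ along the trajectory. By Gronwall's lemma it changes $x$ by $O(B^Ch^{\beta+1})$. In the rest of the proof, $F$ denotes this polynomial.

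(iii) \textit{Tubular coordinates.} Let the columns of $[Q(u)]$ form a smooth orthonormal frame of the normal space of $\bar M$ in $\cS$. Set $\Theta(u,q)=X(u)+[Q(u)]q$, and write $x=\Theta(u,hw)$ and $v=D\Theta\,(p,\varpi)$. Since $x-\Pi(x)=h[Q(u)]w$, the vector $Y=(u,p,w,\varpi)$ satisfies
\begin{equation}\label{eq:Y}
\begin{gathered}
 u'=h\,ap,\qquad w'=a\varpi,\\
 (p',\,\varpi'+bw)=h\,D\Theta^{-1}\big\{bF(\Theta,h)-a\,D^2\Theta[(p,\varpi),(p,\varpi)]\big\}.
\end{gathered}
\end{equation}
Here $\Theta$ and its derivatives are evaluated at $(u,hw)$. The initial value has $u=0$, $w=0$, and $p=(v_0)_\cT$, and it does not depend on $h$.

System \eqref{eq:Y} is smooth in $(Y,h)$, including at $h=0$. Along the trajectories, its Jacobian in $Y$ is bounded by $C$, and its derivatives in $(Y,h)$ up to order $2k+1$ are bounded by $CB^C$. The variational equations give $|\partial_h^iY|\leq CB^C$ for $i\leq2k+1$. Let $x(n,h)$ be the position at time $nt_*$, and let $\mathsf c_j(n)$ be its $j$-th Taylor coefficient at $h=0$, which is defined for every $n\in\mathbb Z$. For $1\leq n\leq k$,
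\begin{equation}\label{eq:taylor}
 x(n,h)=\sum_{j=0}^{2k}\mathsf c_j(n)h^j+O(B^Ch^{2k+1}).
\end{equation}

(iv) \textit{Consistency.} Let $\Phi_h$ be the flow of \eqref{eq:Y} over one period. By Definition~\ref{def:2}, $\Phi_0$ is the identity. Since $\Theta$ is affine in $q$, at $h=0$ we have
\[
 D^2\Theta[(p,\varpi),(p,\varpi)]=D^2X[p,p]+2\,(DQ[p])\,\varpi .
\]
For $h=0$, $u$ and $p$ are constant, and $\int_0^{t_*}a\varpi\,dt=w(t_*)-w(0)=0$. Hence the $(u,p)$ components of $\partial_h\Phi_h|_{h=0}$ do not depend on $(w,\varpi)$. They equal $\vartheta$ times the vector field
\begin{equation}\label{eq:constr}
 \dot u=p,\qquad\dot p=\bar g^{-1}DX^T\big\{F(X(u),0)-D^2X[p,p]\big\}.
\end{equation}
This is the motion constrained to $\bar M$ under the force $F(\cdot,0)$. Denote its position $X(u(r))$ by $\bar\Gamma(r)$.

(v) \textit{Dependence on the number of periods.} Consider formal power series in $h$ whose coefficients are smooth functions of $Y$. Composition with $\Phi_h$ acts on them as $I+\cD$, where $\cD=hD_1+h^2D_2+\cdots$ and $D_1$ is the derivative along $\partial_h\Phi_h|_{h=0}$. For every $n\in\mathbb Z$, composition with $\Phi_h^n$ acts as $\sum_{i\geq0}\binom ni\cD^i$. Apply this to $\Theta(u,hw)=X(u)+h[Q(u)]w$. Since $\cD^i=O(h^i)$, the coefficient $\mathsf c_j(n)$ is a polynomial in $n$ of degree at most $j$. By (iv), its coefficient of $n^j$ is
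\[
 \frac{D_1^jX}{j!}=\frac{\vartheta^j}{j!}\,\bar\Gamma^{(j)}(0).
\]
Moreover, $\mathsf c_j(0)=0$ for $j\geq1$, because $x(0,h)=x_0$.

The functions $a,b$ are even in $t$, and $F$ is even in $h$. So \eqref{eq:Y} is invariant under $(t,h,w)\to(-t,-h,-w)$. This transformation fixes the initial value and $\Theta(u,hw)$. Hence $x(-n,-h)=x(n,h)$, that is, $\mathsf c_j(-n)=(-1)^j\mathsf c_j(n)$.

It follows that, for $j\leq2k$, $n^{-j}\mathsf c_j(n)$ is a polynomial in $n^{-2}$ of degree at most $k-1$, with constant term $\vartheta^j\bar\Gamma^{(j)}(0)/j!$. Equations \eqref{eq:lagr} and \eqref{eq:taylor} now give
\[
 \sum_n\lambda_nx(n,h/n)=\sum_{j=0}^{2k}\frac{\tau^j}{j!}\bar\Gamma^{(j)}(0)+O(B^Ch^{2k+1})=\bar\Gamma(\tau)+O(B^Ch^{2k+1}),
\]
and $2k\geq\beta$.

(vi) \textit{Return to $M$.} By Lemma~\ref{lem:1}, equation \eqref{eq:constr} is equation \eqref{eq:chart} with $g$ replaced by $\bar g$, up to the error $O(|u|^{\beta-1})$ introduced in (ii). The difference $g-\bar g$ and its first derivatives are $O(|u|^K)$, and $|u|\leq ChB$. The right-hand sides of the two equations thus differ by $O(B^Ch^{\beta-1})$, and their Lipschitz constants are $O(B^2)$. At time $\tau$, the two solutions $u$ differ by $O(B^Ch^{\beta+1})$. Finally, $|\varphi(u)-\bar\varphi(u)|\leq C|u|^{K+1}$.
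\end{proof}

\section{$L^2$-distance of a learned realization to the motion on the manifold}
\label{sec:6}

Define
\begin{equation}\label{eq:R}
 \cR=h^{\beta+1}+\frac h{\sqrt{Nh^d}}+\Lambda^6\Big(\sigma h+\frac{\sigma^2}h+\delta+\sqrt{\nu f_0h^3}\Big).
\end{equation}
Fix $\ell$. We use the local model with $x_0=\xi^\ell$, $\zeta_0=\zeta^\ell$, and $v_0$ the projection of $V_0$ on $\cS$. Put $V^\perp=V_0-v_0$. When $|v_0|>\Lambda$, set $\bar x^{[n]}=x_0$.

\begin{proposition}[\textbf{Comparison with the local model}]\label{prop:2}
For $n=1,\ldots,k$, we have $\|1_\Omega(U^{[n]}-\bar x^{[n]})\|_2\leq C\cR$.
\end{proposition}

\begin{proof}
We write $h$ for $h/n$, which only affects the constants. We work on $\Omega$, with $0\leq t\leq nt_*$. Set
\[
 R=\Lambda^2,\qquad\epsilon=\frac{\delta+1/N}h+h^{\beta+1/2}+\sqrt\gamma .
\]
By Hypothesis~\ref{hyp:3}, each of $\epsilon$, $h$, and $\sigma/h$ is at most a negative power of $N$.

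(i) \textit{Rescaled equations.} Let $\theta(z,y)=\langle z,y\rangle-|y|^2/2$. Put $z=(U-x_0)/h$ and $y_j=(\eta_c^j-x_0)/h$. Then $h\nabla\log p_h^{(N)}(U)=\cA(z)-z$, where
\[
 \cA(z)=\frac{\sum_je^{\theta(z,y_j)}y_j}{\sum_je^{\theta(z,y_j)}} .
\]
The function $\bar\cA$ in \eqref{eq:modelz} is the analogous average of $\bar y(u)=(c_hX(hu)-x_0)/h$ with respect to $(\chi\rho)(hu)\,du$. Let $\bar z$ be the solution of \eqref{eq:modelz} with initial value $(\zeta_0/h,v_0)$.

Let $(T_\gamma(t,t'),S_\gamma(t,t'))$ be the first row of the resolvent of $w'=a\varpi$, $\varpi'=-bw-\gamma\varpi$. It is bounded, it differs from $(T_0,S_0)$ by $O(\gamma)$, and $S_0(nt_*,0)=0$. Duhamel's formula reads
\begin{equation}\label{eq:duh}
 z(t)=T_\gamma(t,0)z(0)+S_0(t,0)V_0+\Xi(t)+\int_0^tS_\gamma(t,t')\,b(t')\,\cA(z(t'))\,dt',
\end{equation}
where
\[
 \Xi(t)=(S_\gamma-S_0)(t,0)V_0+\sqrt{2\gamma}\int_0^tS_\gamma(t,t')\,dW(t') .
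\]
Note that $E|\Xi(t)|^2\leq C\gamma\nu$. Define
\[
 z_0(t)=\bar z(t)+S_0(t,0)V^\perp,\qquad \mathsf e=z-z_0-\Xi .
\]
If $|v_0|\leq\Lambda$, then $|\bar z|+|\bar\cA(\bar z)|\leq C\Lambda$. Subtracting Duhamel's formula for $\bar z$ from \eqref{eq:duh} gives
\begin{equation}\label{eq:e}
 |\mathsf e(t)|\leq C\Lambda\epsilon+C\int_0^t|\cA(z)-\bar\cA(\bar z)|\,dt' .
\end{equation}

(ii) \textit{Neighbors and a good event.} Let $\cN$ be the set of $j$ such that $\xi^j=x_0+hu_j+\varphi(hu_j)$ with $u_j\in\cT$ and $|u_j|\leq R$. For $j\in\cN$, put $\tilde\zeta_j=c_h\zeta^j/h$ and $\tilde y_j=\bar y(u_j)+\tilde\zeta_j$. Since $K\geq\beta+1$,
\begin{equation}\label{eq:near}
 |y_j-\tilde y_j|\leq C\epsilon\quad(j\in\cN),\qquad|\bar y(u)-u|\leq ChR^2\quad(|u|\leq R).
\end{equation}
For $j\notin\cN$ we have $|\xi^j-x_0|>hR$, and hence $R/2\leq|y_j|\leq C/h$. Let $\tilde\cA$ be defined like $\cA$, using only the points $\tilde y_j$, $j\in\cN$.

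Let $\cG$ be the event on which the following hold.
\begin{itemize}
\item[(a)] $|v_0|\leq\Lambda$.
\item[(b)] For each $y$ among the at most $3N$ vectors $y_j$, $y_j-\tilde y_j$, and $\tilde\zeta_j$, we have $|\langle V^\perp,y\rangle|\leq\Lambda|y|$ and $\sup_t|\langle\Xi(t),y\rangle|\leq\Lambda\sqrt\gamma\,|y|$.
\item[(c)] Each cube of a unit lattice of $\cT$ contains at most $CNh^d$ of the $u_j$. Each such cube inside $\{|u|\leq R\}$ contains at least $Nh^d/C$ of them.
\end{itemize}
The complement of $\cG$ has negligible probability. For (a), this follows from $\dim\cS\leq C$. For (b), condition on the data. Since $S_\gamma(t,t')$ is a sum of two products of a bounded function of $t$ and a bounded function of $t'$, the maximal inequality for Gaussian martingales bounds each failure probability by $Ce^{-\Lambda^2/C}$. For (c), use Chernoff's inequality for $O(R^d)$ binomial variables, with $Nh^d\geq N^\alpha/C$.

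We work on $\cG$. As long as $|\mathsf e|\leq\Lambda$, write $\cA(z)-\bar\cA(\bar z)=I_1+I_2+I_3$, where
\[
 I_1=\cA(z)-\tilde\cA(z_0+\mathsf e),\quad I_2=\tilde\cA(z_0+\mathsf e)-\tilde\cA(z_0),\quad I_3=\tilde\cA(z_0)-\bar\cA(\bar z).
\]

(iii) \textit{Bound on $I_1$.} By (b), $|\langle z,y_j\rangle|\leq C\Lambda|y_j|$. Hence $\theta(z,y_j)\leq-R^2/16$ for $j\notin\cN$, while $\theta(z,y_\ell)\geq-C\Lambda$. Removing the indices outside $\cN$ therefore has a negligible effect on $\cA(z)$. For $j\in\cN$, \eqref{eq:near} and (b) give
\[
 \theta(z,y_j)-\theta(z_0+\mathsf e,\tilde y_j)=\langle\Xi,y_j\rangle+\langle z_0+\mathsf e,y_j-\tilde y_j\rangle+O(R\epsilon)=O(\Lambda^3\epsilon).
\]
These points have norm $O(R)$, so $|I_1|\leq C\Lambda^5\epsilon$.

(iv) \textit{Bound on $I_2$.} Let $|\hat z-z_0|\leq\Lambda$, so that $|\hat z_\cT|\leq C\Lambda$. Put
\[
 \kappa_j(\hat z)=\exp\{\theta(\hat z,\tilde y_j)-|\hat z_\cT|^2/2\}.
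\]
We have $\tilde y_j=u_j+O(hR^2+\sigma/h)$ and $\langle V^\perp,\tilde y_j\rangle=\langle V^\perp,\tilde\zeta_j\rangle=O(\Lambda\sigma/h)$. Hence $\kappa_j(\hat z)$ is within a factor $2$ of $\exp\{-|u_j-\hat z_\cT|^2/2\}$. By (c),
\begin{equation}\label{eq:sums}
 \sum_{j\in\cN}\kappa_j(\hat z)\geq\frac{Nh^d}C,\qquad\sum_{j\in\cN}\kappa_j(\hat z)\,(1+|\tilde y_j-\hat z_\cT|^2)\leq CNh^d .
\end{equation}
The Jacobian of $\tilde\cA$ is the weighted covariance matrix of the $\tilde y_j$. By \eqref{eq:sums} its norm is at most $C$. Thus $|I_2|\leq C|\mathsf e|$. We also obtain $|\tilde\cA(z_0)-\bar z_\cT|\leq C$.

(v) \textit{Bound on $I_3$.} Fix $t$, and set
\[
 \bar\kappa(u)=1_{\{|u|\leq R\}}\exp\{\theta(\bar z,\bar y(u))-|\bar z_\cT|^2/2\}.
\]
On $\{|u|\leq R\}$, this weight is within a factor $2$ of $\exp\{-|u-\bar z_\cT|^2/2\}$. Let $\cA_R$ be the average of $\bar y(u)$ with respect to $\bar\kappa(u)\rho(hu)\,du$. Then $|\cA_R-\bar z_\cT|\leq C$. Since $|\bar y(u)|\geq|u|/2$ for $|u|>R$, the difference $\cA_R-\bar\cA(\bar z)$ is negligible. In particular, $|I_3|\leq C$ on $\cG$.

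We have the identity
\[
 \kappa_j(z_0)=\bar\kappa(u_j)\exp\{\langle z_0-\bar y(u_j),\tilde\zeta_j\rangle-|\tilde\zeta_j|^2/2\},
\]
in which the inner product is $O(R\sigma/h)$ by (b). Expanding the exponential gives
\[
 \kappa_j(z_0)(\tilde y_j-\cA_R)=Z_j+O\big(\bar\kappa(u_j)R^3\sigma^2/h^2\big),
\]
where
\[
 Z_j=\bar\kappa(u_j)\Big\{\big(1+\langle z_0-\bar y(u_j),\tilde\zeta_j\rangle\big)\big(\bar y(u_j)-\cA_R\big)+\tilde\zeta_j\Big\}.
\]
Set $Z_j=0$ for $j\notin\cN$. These variables are defined whenever (a) holds.

The vectors $\bar z$, $z_0$, and $\cA_R$ are functions of $(\xi^\ell,\zeta^\ell,V_0)$. Given this triple, the $Z_j$ with $j\neq\ell$ are independent. They are centered, by the definition of $\cA_R$ and because $E\{\zeta^j|\xi^j\}=0$. Given the data and $v_0$, the mean square of $\langle V^\perp,\tilde\zeta_j\rangle$ is at most $\sigma^2/h^2$. Hence $E\{1_{\{|v_0|\leq\Lambda\}}|Z_j|^2\}\leq Ch^d$ for $j\neq\ell$. Also, $|Z_\ell|\leq C$ on $\cG$. Dividing by the first sum in \eqref{eq:sums} yields
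\begin{equation}\label{eq:I3}
 \|1_{\Omega\cap\cG}\,I_3(t)\|_2\leq C\big((Nh^d)^{-1/2}+\Lambda^6\sigma^2/h^2\big).
\end{equation}

(vi) \textit{Conclusion.} By \eqref{eq:e}, (iii), (iv), and Gronwall's lemma,
\[
 |\mathsf e(t)|\leq C\Lambda^5\epsilon+C\int_0^{nt_*}|I_3|\,dt'
\]
as long as $|\mathsf e|\leq\Lambda$. The right-hand side is at most $C<\Lambda$, so by continuity the bound holds up to time $nt_*$. At that time $S_0(nt_*,0)=0$, and therefore $U^{[n]}-\bar x^{[n]}=h(\mathsf e+\Xi)$. With \eqref{eq:I3}, this gives the required bound on $\Omega\cap\cG$. Here we have used $\Lambda^5h^{\beta+3/2}\leq Ch^{\beta+1}$ and $\Lambda^5/N\leq Ch(Nh^d)^{-1/2}$.

On $\Omega\setminus\cG$, equation \eqref{eq:duh} and $|\cA|\leq C/h$ give $|U^{[n]}-\bar x^{[n]}|\leq C+h|\Xi(nt_*)|$. This event has negligible probability, which completes the proof.
\end{proof}

\begin{theorem}[\textbf{Refocusing of the generator}]\label{th:2}
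Under Hypotheses~\ref{hyp:1} to \ref{hyp:3}, for every refocusing schedule, every $N\geq N_0$, and every $\ell$,
\[
 \big\|1_\Omega\big(H^\ell_{\ar}-\Gamma_\tau(\xi^\ell,V_0)-\zeta^\ell\big)\big\|_2\leq C\,\cR,
\]
where $\cR$ is given by \eqref{eq:R}. The constants $C$ and $N_0$ do not depend on $\nu$.
\end{theorem}

\begin{proof}
Since $\cT\subset\cS$, we have $\Gamma_\tau(\xi^\ell,V_0)=\Gamma_\tau(x_0,v_0)$. Combine Propositions~\ref{prop:1} and \ref{prop:2}. Each moment of $B=1+|v_0|$ is bounded, because $v_0$ is standard Gaussian in a space of dimension at most $C$. On the event $|v_0|>\Lambda$, which has negligible probability, the quantity estimated in Proposition~\ref{prop:1} is bounded by $C$.
\end{proof}

\section{Wasserstein distance of the learned measure to $P_H$}
\label{sec:7}

For $x\in M$, let $q_x$ be the law of $\Gamma_\tau(x,V)$, where $V$ is standard Gaussian in $T_xM$ and is conditioned on $|V|\leq\Lambda$.

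\begin{lemma}[\textbf{Transition density of the motion on} $M$]\label{lem:2}
The measure $q_x$ is carried by $\{|x'-x|\leq Ch\Lambda\}$. It has a density with respect to $\vol$, also denoted by $q_x$, which is at most $Ch^{-d}$ on $M$ and at least $h^{-d}/C$ on $\{|x'-x|\leq h/C\}$.
\end{lemma}

\begin{proof}
In the chart at $x$, $u(\tau)=\tau v+\int_0^\tau(\tau-r)\ddot u(r)\,dr$. By \eqref{eq:chart} and Gronwall's lemma, $|\ddot u|\leq C(1+|v|^2)$, and $\ddot u(r)$ is $C\Lambda^2$-Lipschitz in $v$ on $\{|v|\leq\Lambda\}$. So $v\mapsto u(\tau)/\tau-v$ is $O(h)$ at $0$ and is $1/2$-Lipschitz on this ball. The map $v\mapsto u(\tau)/\tau$ is therefore bi-Lipschitz, and the image of the unit ball contains the ball of radius $1/4$. The change-of-variables formula gives the result.
\end{proof}

We also use Peyre's inequality \cite[Theorem 1]{Peyre} in the following form. If $q$ and $q'$ are probability densities on a connected Riemannian manifold and $q\geq c>0$, then
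\begin{equation}\label{eq:peyre}
 W_2(q\,\vol,q'\,\vol)\leq2c^{-1/2}\|q-q'\|_{\dot H^{-1}} .
\end{equation}
Here $\|\phi\|_{\dot H^{-1}}$ is the supremum of $\int\phi\,\phi'\,d\vol$ over all $\phi'$ with $\int|\nabla_M\phi'|^2d\vol\leq1$.

\begin{theorem}[\textbf{Error of the refocused generator}]\label{th:3}
Let $d\geq3$. Under Hypotheses~\ref{hyp:1} to \ref{hyp:3}, for every refocusing schedule and every $N\geq N_0$,
\[
 \big\|1_\Omega\,W_2(P^{\ar},P_H)\big\|_2\leq C\big(\cR+\sigma\,(Nh^d)^{-1/(\nu+4)}\big).
\]
The constants $C$ and $N_0$ do not depend on $\nu$.
\end{theorem}

\begin{proof}
Let $\widehat P$ be the average over $\ell$ of the measures $q_{\xi^\ell}$ translated by $\zeta^\ell$. Conditioning on $|V|\leq\Lambda$ has a negligible effect, since $M$ is bounded. So Theorem~\ref{th:2} gives $\|1_\Omega W_2(P^{\ar},\widehat P)\|_2\leq C\cR$. It remains to compare $\widehat P$ with $P_H$.

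(i) \textit{Along the manifold.} Let $\widehat q=N^{-1}\sum_\ell q_{\xi^\ell}$ and $\bar q=E\widehat q$. The motion preserves $\mu$, so $W_2(\bar q,\mu)$ is negligible. Lemma~\ref{lem:2} gives $\bar q\geq1/C$.

The manifold is connected and has volume at most $L$. It is therefore covered by a bounded number of uniformly overlapping charts of bounded distortion, and its Sobolev--Poincar\'e constant is at most $C$. By duality, $\|\phi\|_{\dot H^{-1}}\leq C\|\phi\|_{L^{2d/(d+2)}}$ when $\int\phi\,d\vol=0$. Lemma~\ref{lem:2} and $\|q_x\|_{L^1}=1$ give $\|q_x\|_{L^{2d/(d+2)}}\leq Ch^{1-d/2}$. Since $\dot H^{-1}$ is a Hilbert space, \eqref{eq:peyre} yields
\[
 EW_2^2(\widehat q,\bar q)\leq\frac CN\,E\|q_\xi-\bar q\|_{\dot H^{-1}}^2\leq\frac{Ch^2}{Nh^d}.
\]
Let $P'$ be the law of $x+\zeta'$, where $x$ has density $\widehat q$ and $\zeta'$ has conditional law $\omega_x$. By Hypothesis~\ref{hyp:2}, $W_2(P',P_H)\leq(1+L\sigma)W_2(\widehat q,\mu)$. Hence $\|W_2(P',P_H)\|_2\leq C\cR$.

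(ii) \textit{Across the manifold.} Where $\widehat q(x)>0$, put
\[
 w_\ell(x)=\frac{q_{\xi^\ell}(x)}{N\widehat q(x)},\qquad\bar\omega_x=\sum_\ell w_\ell(x)\,\omega_{\xi^\ell},
\]
and let $\widehat\omega_x$ give mass $w_\ell(x)$ to $\zeta^\ell$. The measure $\widehat P$ is obtained from $P'$ by replacing $\omega_x$ with $\widehat\omega_x$. Thus
\[
 W_2^2(\widehat P,P')\leq\int W_2^2(\widehat\omega_x,\omega_x)\,\widehat q(x)\,d\vol(x).
\]
By Lemma~\ref{lem:2} and Hypothesis~\ref{hyp:2}, $W_2(\bar\omega_x,\omega_x)\leq C\sigma h\Lambda$.

Let $\epsilon=(Nh^d)^{-1/(\nu+4)}$. Partition the ball of radius $\sigma$ into at most $\epsilon^{-\nu}$ cells $A_i$ of diameter at most $6\epsilon\sigma$. Matching the mass inside the cells first gives
\[
 W_2^2(\widehat\omega_x,\bar\omega_x)\leq36\epsilon^2\sigma^2+4\sigma^2\sum_i|\widehat\omega_x(A_i)-\bar\omega_x(A_i)| .
\]
Given $\xi^1,\ldots,\xi^N$, the $\zeta^\ell$ are independent with laws $\omega_{\xi^\ell}$. By the Cauchy--Schwarz inequality, the conditional mean of the last sum is at most $(\epsilon^{-\nu}\sum_\ell w_\ell^2)^{1/2}$. Now $\sum_\ell w_\ell(x)^2\leq C/(Nh^d\widehat q(x))$ and $\int\widehat q^{1/2}d\vol\leq C$. Therefore
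\[
 E\int W_2^2(\widehat\omega_x,\bar\omega_x)\,\widehat q\,d\vol\leq C\sigma^2\big(\epsilon^2+\epsilon^{-\nu/2}(Nh^d)^{-1/2}\big)=2C\sigma^2\epsilon^2 .
\]
The triangle inequality completes the proof.
\end{proof}

\begin{corollary}[\textbf{Minimax optimality and preservation of the layer}]\label{cor:1}
Assume Hypotheses~\ref{hyp:1} and \ref{hyp:2} with $d\geq3$. Let $h=N^{-1/(2\beta+d)}$, and suppose that $\delta+\sqrt{\nu f_0h^3}\leq r_N(\log N)^{-6}$.

\noindent(i) If $\sigma\leq r_Nh^{-\kappa_0}$, where $\kappa_0=\min\{1/2,\,2\beta/(\nu+4)\}$, then
\[
 \|1_\Omega W_2(P^{\ar},P_H)\|_2\leq C\,N^{-(\beta+1)/(2\beta+d)},
\]
with $C$ independent of $\nu$.

\noindent(ii) If $\nu$ is fixed and $\sigma\leq hN^{-\alpha}$, then $\|1_\Omega W_2(P^{\ar},P_H)\|_2\leq Cr_N+o(\sigma)$.

\noindent(iii) For $L$ large enough, every estimator has a worst-case expected error at least $r_N/C$, even when $\sigma=\delta=0$ and $M$ is known.
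\end{corollary}

\begin{proof}
In (i) and (ii), Hypothesis~\ref{hyp:3} holds for a sufficiently small exponent. Since $Nh^d=h^{-2\beta}$, the first two terms of $\cR$ equal $r_N$. The terms of Theorem~\ref{th:3} that contain $\sigma$ add up to
\[
 \sigma\big\{\Lambda^6(h+\sigma/h)+h^{2\beta/(\nu+4)}\big\}.
\]
This is $O(r_N)$ in case (i) and $o(\sigma)$ in case (ii).

Part (iii) is the known lower bound \cite{NWB,Divol}, and we recall the argument for our class. On the unit sphere, take of the order of $h^{-d}$ disjoint balls of radius $h$. On each one, place a rescaled smooth bump $\phi_i$ of height $1$ and integral $0$. For signs $\epsilon_i$ and a small $c>0$, the densities $\vol(M)^{-1}+ch^\beta\sum_i\epsilon_i\phi_i$ satisfy Hypothesis~\ref{hyp:1}. Testing against the Lipschitz function $h\sum_i(\epsilon_i-\epsilon_i')\phi_i$ shows that two of them are at Wasserstein distance at least $h^{\beta+1+d}/C$ times the Hamming distance of the signs. Changing one sign gives a Kullback--Leibler divergence at most $CNh^{2\beta+d}=C$ between the samples. Assouad's lemma gives the bound $h^{\beta+1}/C$.
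\end{proof}

\begin{remark}[\textbf{Concentration and novelty of the realizations}]
Let $\nu$ be fixed and $r_N\ll\sigma\ll N^{-1/d}/\log N$, and suppose that $\|\dist(H,M)\|_2$ is of order $\sigma$. Any measure carried by $M$ then has an error at least of order $\sigma$. The initial dataset and, for nonconstant $f$, every stationary PLoM have errors much larger than $\sigma$. The refocused generator has an error $o(\sigma)$. Since $\dist(\cdot,M)$ is $1$-Lipschitz, the root-mean-square distance of its realizations to $M$ is asymptotically that of $H$.

These realizations are not copies of the data. Indeed, $W_2(P^{\ar},\mu)=o(N^{-1/d})$, and balls of radius $\rho$ have $\mu$-measure at most $C\rho^d$. So a realization falls within $\epsilon N^{-1/d}$ of the initial dataset with probability at most $C\epsilon^d+o(1)$.
\end{remark}

\begin{remark}[\textbf{Normalization by PCA}]\label{rem:pca}
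Let $\nu$ be fixed, and let $H$ be centered with identity covariance. Suppose that the PCA of \cite[Section 2]{SG20} keeps all $\nu$ components. Up to a rotation, with which the generator commutes, it subtracts the empirical mean from $\xi^j+\zeta^j$ and multiplies by the inverse square root of the empirical covariance. By Hoeffding's inequality, this affine map is within $C_\nu(\log N/N)^{1/2}$ of the identity with probability at least $1-1/N$. We may thus take $\delta$ of this order, and undoing the normalization adds an error of the same order. For $d\geq3$ it is $o(r_N(\log N)^{-6})$, so Corollary~\ref{cor:1} applies.
\end{remark}

\begin{remark}[\textbf{Fixed dissipation}]
Let $\nu$ and $f_0>0$ be fixed, and let $\sigma=\delta=0$. Theorem~\ref{th:3} with $\beta=2$ and $h=N^{-1/(d+1)}$ shows that the solution of \eqref{eq:isde} at $r=2\pi h$ has an error $O(N^{-3/(2d+2)}\log^6N)$. For every $d\geq3$, this is still smaller than the lower bound of Theorem~\ref{th:1} by a power of $N$.
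\end{remark}

\section{Analytical illustration}
\label{sec:8}

Take $\beta=2$, $f_0=0$, and schedule (E2) with $J=3$, so that $\Delta=\sqrt3$. Let $\mathsf m(x)=x+h^2\nabla\log p_h^{(N)}(x)$, which is the average of the points $\eta_c^j$ with the Gaussian weights of \eqref{eq:psi}. Starting from $x_0=\eta_d^\ell$, the generator is
\begin{align*}
 x_1&=x_0+\sqrt3\,hV_0+\tfrac32(\mathsf m(x_0)-x_0),\\
 x_2&=3\,\mathsf m(x_1)-x_1-x_0,\\
 H^\ell_{\ar}&=x_0+3\,(\mathsf m(x_2)-\mathsf m(x_1)).
\end{align*}
With $h=N^{-1/(d+4)}$, which is Silverman's scaling in the intrinsic dimension, these three lines attain the minimax rate $N^{-3/(d+4)}$. The ambient noise enters the last line only through averages of data points, and the offset of $x_0$ is kept.

To see how the curvature is followed, take the parabola $\{(u,u^2/2)\}$, with $x_0=0$ and $\sqrt3\,hV_0=(v,w)$. Replace $\mathsf m$ by its leading term, the projection $\Pi$. Up to terms of third order in $(v,w)$,
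\begin{align*}
 \Pi(x_1)&=(v+vw,\ \tfrac12v^2),& x_2&=(2v+3vw,\ -w+\tfrac32v^2),\\
 \Pi(x_2)&=(2v+vw,\ 2v^2),& H^\ell_{\ar}&=(3v,\ \tfrac12(3v)^2).
\end{align*}
The intermediate points leave the parabola at first order, on opposite sides. The output lies on the parabola through second order, and the normal noise $w$ has disappeared from it.

\section{Conclusions}
\label{sec:9}

The Hamiltonian generator of Soize and Ghanem can learn a concentrated probability measure at the optimal rate, provided that it is read after a whole number of periods. The diffusion-maps projection is not needed for this, and no projection containing the constants gives the invariant measure a comparable accuracy. Because refocusing returns each offset rather than removing it, the generator also reproduces the layer around the manifold.

The results are asymptotic in $N$ and concern manifolds without boundary. The optimal bandwidth depends on $d$ and $\beta$. We do not claim that the terms containing $\sigma$ are optimal beyond the range of Corollary~\ref{cor:1}(i), and the transient regime of the reduced-order ISDE with $m<N$ is not treated.

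\end{document}
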